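# HOW CLOSE DOES A NON-UNIVERSAL ANSATZ GET? THE LOSS FLOOR ON HAAR-RANDOM TARGETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hamming weight (HW) preserving gates are benchmarked by fitting Haar-random unitaries, and the dynamical Lie algebra (DLA) predicts whether the fit can be exact. We determine the loss that remains when it cannot. For every gate set in dimension $d$, with unlimited circuit depth, the best fidelity to a Haar-random target equals an explicit sum over the simple ideals of the DLA. This holds with high probability, up to an additive error $O(\sqrt{\log d/d})$ whose order is optimal. For irreducible gate sets the sum depends, to this accuracy, only on the dimension of the DLA, and the limiting losses are quantized: $0$, then $1-4/\pi^2\approx0.595$, then $0.741$, $0.810$, and so on. As $d\to\infty$, all local minima on the generated group have the same loss, with high probability. Fully connected RBS gates stall at $1-4/\pi^2$. For BS gates on an open chain, the limiting loss goes from $0$ at low filling to $1$ at half filling.

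## 1 INTRODUCTION

An HW preserving circuit on $n$ qubits acts on the subspace of weight $k$, which has dimension $d=\binom nk$. Yan et al. (2024a) compare such circuits by computing the dimension of their DLA and then training them to approximate Haar-random unitaries. Their BS gate reaches a loss below $10^{-10}$. The Reconfigurable Beam Splitter (RBS) gate stalls however many layers are added.

Controllability explains why RBS stalls, but it says nothing about where. Fully connected RBS gates generate about half of the $d^2$ available directions. Does that buy half of the fidelity? Would a different DLA of the same size do better? Can an ansatz with no invariant subspace be nearly universal without being universal?

We answer these questions for arbitrary gate sets. The closest earlier result we know is due to Breuillard & Pisier (2017). It bounds the fidelity by $O(\sqrt{\log d/d})$ for finite and, more generally, amenable groups, which is the case of an abelian DLA. We find the main term for every closed subgroup of $U(d)$ and keep the same error. **The contributions are:**

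1) A formula for the smallest loss on a Haar-random target, in terms of two integers for each simple ideal of the DLA (Theorem 3.2).

2) For irreducible gate sets, a discrete list of limiting losses with a gap of $1-4/\pi^2$ above universality, and an asymptotically sharp guarantee for the worst target (Theorem 3.3).

3) A proof that, for large $d$ and most targets, every local minimum on the group has nearly the predicted loss (Theorem 3.4).

4) The limiting losses of non-universal RBS, XY and BS layouts (Sec. 4).

## 2 PRELIMINARIES

### 2.1 HAMMING WEIGHT PRESERVING GATES

Each gate is $e^{i\theta\mathbf H}$, where $\mathbf H$ annihilates $|00\rangle$ and $|11\rangle$. In the basis $|01\rangle,|10\rangle$ the three generators of interest are

$$\mathbf H_{RBS}=\begin{pmatrix}0&-i\\ i&0\end{pmatrix},\qquad \mathbf H_{XY}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathbf H_{BS}=\frac12\begin{pmatrix}1&e^{i\pi/4}\\ e^{-i\pi/4}&1\end{pmatrix}.$$

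Gates act on all pairs (full connectivity) or on the edges of a ring (nearest neighbor, NN, connectivity). We also consider the open chain.

### 2.2 DYNAMICAL LIE ALGEBRA AND LOSS FLOOR

Let $G\subseteq U(d)$ be the closure of the group generated by the gates. Fixed gates are allowed, so $G$ may be disconnected. Its Lie algebra splits as

$$\mathfrak g=\mathfrak z\oplus\mathfrak g_1\oplus\mathfrak g_2\oplus\cdots,$$

with $\mathfrak z$ the center and the $\mathfrak g_j$ simple. For gates of the form $e^{i\theta\mathbf H}$ with independent angles, $\mathfrak g$ differs from the DLA only in its center, which has dimension at most $d$. In general we call $\mathfrak g$ the DLA.

The unitary approximation loss for a target $U$ is $\mathcal L_U(g)=1-|\mathrm{Tr}(U^\dagger g)|^2/d^2$.

**Definition 2.1** *Loss floor: The best fidelity of $G$ on $U$ is*

$$F_G(U)=\max_{g\in G}\frac{|\mathrm{Tr}(U^\dagger g)|}{d}.$$

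*The loss floor is $1-F_G(U)^2$. It is the infimum of the loss over circuits of all depths.*

Throughout, $d\ge2$ and $\delta=\sqrt{\log d/d}$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3 THE LOSS FLOOR OF AN ANSATZ

### 3.1 A FORMULA FOR THE FLOOR

One scalar function governs the answer. Set $\varphi(0)=0$ and, for $0<t\le1$,

$$\varphi(t)=\frac4{\pi t}\int_0^t\arcsin\sqrt s\,ds=\frac{2}{\pi t}\Big(\sqrt{t(1-t)}-(1-2t)\arcsin\sqrt t\Big).\tag{1}$$

It is increasing, with $\varphi(1/2)=2/\pi$ and $\varphi(1)=1$.

**Definition 3.1** *Predicted fidelity: The support $W_j$ of $\mathfrak g_j$ is the orthogonal complement of the vectors annihilated by $\mathfrak g_j$. With $D_j=\dim W_j$, put*

$$\Phi(\mathfrak g)=\sum_j\frac{D_j}{d}\,\varphi\!\left(\frac{\dim\mathfrak g_j}{d\,D_j}\right).\tag{2}$$

The arguments of $\varphi$ are at most $1$, since $\dim\mathfrak g_j\le D_j^2$.

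**Theorem 3.2** *Let $G\subseteq U(d)$ be any closed subgroup and let $U$ be Haar-random. With probability at least $1-e^{-d}$,*

$$|F_G(U)-\Phi(\mathfrak g)|\le C\sqrt{\log d/d}.$$

*The order of the error cannot be improved: the group of monomial unitaries has $\Phi=0$ and $\mathbb EF_G\ge c\sqrt{\log d/d}$.*

The proof has two parts. First, after discarding $O(d)$ dimensions, every DLA is a sum of classical algebras that act on orthogonal supports by copies of their defining representations and their duals (Apx. D). Second, the real, complex and quaternionic cases all obey one quadratic equation, whatever the multiplicities (Apx. C). The parts are assembled in Apx. E.

### 3.2 IRREDUCIBLE GATE SETS

Suppose now that the gates have no common invariant subspace other than $0$ and $\mathbb C^d$. Then the dimension count already determines the typical floor.

**Theorem 3.3** *Let $G\subseteq U(d)$ be closed and irreducible. There is $q\in\{1,2,\dots,\infty\}$ with $|\dim G/d^2-1/q|\le C/d$ such that:*

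*(a) For Haar-random $U$, with probability at least $1-e^{-d}$, we have $|F_G(U)-\varphi(1/q)|\le C\delta$.*

*(b) If $G$ does not contain $SU(d)$, then $q\ge2$. On the event in (a), the loss floor is then at least $1-4/\pi^2-C\delta$.*

*(c) Every target $U$ satisfies $F_G(U)\ge1/q-2/d$.*

*For each finite $q$ and each large $d$ divisible by $q^2$, the group $U(d/q)\wr S_q$ has this value of $q$ and a target with $F_G(U)=1/q$.*

Here $U(d/q)\wr S_q$ consists of the block permutation matrices with unitary blocks. The proof is in Apx. F.

Table 1: The first limiting values for irreducible gate sets and Haar-random targets.

| $q$ | 1 | 2 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|
| Best fidelity $\varphi(1/q)$ | 1 | $2/\pi$ | 0.508 | 0.436 | 0 |
| Loss floor | 0 | 0.595 | 0.741 | 0.810 | 1 |

Irreducibility is needed. The group $U(d/2)\oplus I$ has a quarter of the full dimension, but Eq. 2 gives it the limiting fidelity $1/\pi<\varphi(1/4)$.

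### 3.3 LOCAL MINIMA

A floor would be of little use if training typically stopped far above it. Call $g\in G$ a *local minimum* if $X\mapsto\mathcal L_U(ge^X)$, for $X\in[\mathfrak g,\mathfrak g]$, has a local minimum at $X=0$. This includes every local minimum of $\mathcal L_U$ on $G$.

**Theorem 3.4** *For every $\varepsilon>0$ there is $d_0(\varepsilon)$ with the following property. Let $d\ge d_0$, let $G\subseteq U(d)$ be closed, and let $U$ be Haar-random. With probability at least $1-e^{-d}$, every local minimum $g$ satisfies*

$$\Big|\tfrac1d|\mathrm{Tr}(U^\dagger g)|-\Phi(\mathfrak g)\Big|\le\varepsilon.$$

The proof is in Apx. G. The theorem covers every local minimum in parameter space at which the circuit Jacobian has rank equal to the DLA dimension, because the circuit map is a submersion there. This is the regime sought by overparameterization (Larocca et al., 2023).

## 4 APPLICATIONS TO HW PRESERVING ANSÄTZE

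Let $1\le k\le n/2$ and $n\to\infty$. Limits of loss floors are in probability, for Haar-random targets on the weight-$k$ subspace.

### 4.1 RBS AND XY GATES

**Background.** Fully connected RBS gates generate $\mathfrak{so}(d)$ (Stergiou & Sawaya, 2026, Proposition 1). At $k=n/2$, fully connected XY gates generate two copies of $\mathfrak{su}(d/2)$, acting on the two eigenspaces of $X^{\otimes n}$ (Bai & Marvian, 2023). On a ring, the Jordan–Wigner transformation makes both gates quadratic within each weight sector. Their DLA then has dimension at most $n^2$, which is at most $4d$ when $k\ge2$.

**Results and Discussion.** Theorem 3.2 gives Table 2. Its last row uses the bound in Eq. 9.

Table 2: Limiting loss floors.

| Ansatz | Weight | Limit of $\Phi$ | Loss floor |
|---|---|---|---|
| RBS-full | any | $2/\pi$ | $1-4/\pi^2$ |
| XY-full | $k=n/2$ | $2/\pi$ | $1-4/\pi^2$ |
| RBS-NN, XY-NN | $k\ge2$ | $0$ | $1$ |

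The first two rows agree although the obstructions differ: one circuit is real, and the other has a spin-flip symmetry.

For RBS-full, random targets are asymptotically the hardest ones. Apx. F shows that

$$F_{SO(d)}(U)\ge\frac2\pi\Big(1-\frac2d\Big)\quad\text{for every }U.\tag{3}$$

The group $U(d/2)\wr S_2$ has the same limiting relative dimension, yet for $4\mid d$ it has a target of fidelity $1/2$. So the dimension of an irreducible DLA determines the typical floor but not the worst one.

### 4.2 BS GATES ON A CHAIN

**Background.** The BS gate was designed to be universal, but some layouts give it a hidden total spin. The resulting floor varies continuously with the filling.

**Proposition 4.1** *Place BS gates on the ordered pairs $(a,a+1)$ of an open chain, or of a ring with $8\mid n$. Suppose $k/n\to\rho\in[0,1/2]$, and put $x=\rho/(1-\rho)$. The loss floor tends to $1-\Phi_\rho^2$, where*

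$$\Phi_\rho=\sum_{i\ge0}(1-x)x^i\,\varphi\big((1-x)x^i\big)\quad(\rho<1/2),\qquad\Phi_{1/2}=0.$$

*Proof.* The generator $\mathbf H_{BS}$ projects onto $|01\rangle+e^{-i\pi/4}|10\rangle$. Conjugate qubit $a$ by $\mathrm{diag}(1,\zeta^a)$, with $\zeta=e^{3\pi i/4}$. Each chain generator becomes $(I-\mathrm{SWAP})/2$. So does the closing generator of the ring when $\zeta^n=1$, that is, when $8\mid n$.

The angle $\theta=\pi$ now gives a swap, so the DLA contains these generators on all pairs. Exchange interactions on all pairs generate the special unitary algebra of each total-spin multiplicity space independently (Marvian et al., 2022, Theorem 1; see also Kempe et al., 2001; Marin, 2007). In weight $k$ these spaces occur once each, with dimensions $\binom nl-\binom n{l-1}$ for $0\le l\le k$. Writing $p_l$ for these dimensions divided by $d$, we obtain

$$\Phi=\sum_lp_l\varphi(p_l)+o(1),\qquad p_l=\frac{\binom nl}{\binom nk}\cdot\frac{n-2l+1}{n-l+1}.$$

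If $\rho<1/2$, then $p_{k-i}\to(1-x)x^i$ for each $i$, with $p_l=0$ for $l<0$. Both sides are probability distributions, so the convergence holds in $\ell^1$.

If $\rho=1/2$, fix $\eta>0$. The second factor of $p_l$ is at most $4\eta+o(1)$ for $l\ge(1/2-\eta)n$. The first factor tends to zero uniformly for the other $l$. Thus $\max_lp_l\to0$, and $\Phi\to0$. Now apply Theorem 3.2. ∎

**Results and Discussion.** The floor tends to $0$ at vanishing filling and to $1$ at half filling. At quarter filling it is about $0.62$, already above that of RBS-full.

In particular, the universality of BS-NN stated by Yan et al. (2024a) needs a condition on the orientation of the gates when $8\mid n$. Proposition 4.1 does not apply to their unitary approximation experiments, which use $n=5,6$. Nor does it apply to the ansatz of Yan et al. (2024b), which uses both orientations.

## 5 CONCLUSION AND LIMITATION

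The DLA determines how well an ansatz approximates a typical unitary, as well as whether it does so exactly. For irreducible gate sets in large dimension, its dimension suffices, and the typical floor is either zero or at least about $0.595$.

The results concern unlimited depth, and the constants are not optimized for small $d$. The error is additive, so the formula does not give the leading term when $\Phi=O(\delta)$. Theorem 3.4 does not cover parameter values with a rank-deficient Jacobian. No experiments were run, and all decimals above are evaluations of the formulas.

## A RELATED WORKS

**Expressivity and the DLA.** Yan et al. (2024b), Bai & Marvian (2023) and Stergiou & Sawaya (2026) identify algebras generated by HW preserving gates. Such results are the input to Eq. 2. The expressibility measure of Sim et al. (2019) compares a random circuit with Haar measure, whereas the floor concerns the best circuit for a given target. Ragone et al. (2024) express loss variance as a sum over simple ideals, and Eq. 2 is a counterpart for approximation error. The change of basis in Proposition 4.1 is standard for spin chains (Shekhtman et al., 1992).

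**Random unitaries against subgroups.** The quantity $\mathbb EF_G$ arises in the theory of random Fourier series (Marcus & Pisier, 1981). The special role of the defining representations of classical groups is familiar from Sidon sets (Cartwright & McMullen, 1981). Breuillard & Pisier (2017) combine Jordan's theorem with metric entropy, and Lemma D.3 follows their idea. The new points here are the main term and its validity for all closed subgroups.

**Random matrices.** The function $\varphi$ is classical. It is the limiting mean singular value of a square corner of a Haar unitary, given by the law of Wachter (1980). At $t=1/q$ it is also the mean modulus of an average of $q$ free Haar unitaries, given by the Kesten–McKay law (Haagerup & Larsen, 2000). For fixed multiplicities, the limit in Proposition C.2 is what asymptotic freeness, including that of transposes (Mingo & Popa, 2016), would suggest. We need an error uniform over all sizes and multiplicities. We obtain it by the Schwinger–Dyson method, as used by Collins et al. (2009).

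**Nearest unitaries and landscapes.** Polar decomposition gives the nearest unitary to a matrix (Fan & Hoffman, 1955). Grace et al. (2010) apply it to a partial trace. The trace fidelity has no traps on $U(d)$ (Rabitz et al., 2005), but its real part can have traps on $SU(d)$ (de Fouquieres & Schirmer, 2013). This is the difficulty addressed in Apx. G.

## B NOTATION AND STANDARD TOOLS

We use the real inner product $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{Tr}X^\dagger Y$. The norms $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ are the operator, Hilbert–Schmidt and trace norms. Lipschitz constants refer to $\|\cdot\|_2$.

**(T1)** For Haar $U\in U(d)$ and smooth real $f$, we have $\mathrm{Var}f\le\frac6d\mathbb E|\nabla f|^2$. If $f$ is $L$-Lipschitz, then $\Pr(|f-\mathbb Ef|\ge u)\le2e^{-du^2/(12L^2)}$. Both follow from Meckes & Meckes (2012, Theorem 15 and Corollary 17).

**(T2)** A compact Lie group has a finite subgroup meeting every connected component (Borel & Serre, 1964).

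**(T3)** A finite subgroup of $U(d)$ has an abelian subgroup of index at most $e^{Cd\log d}$. This follows from Jordan's theorem and the bound $(d+1)!$ for $d\ge71$ (Collins, 2007), which uses the classification of finite simple groups.

**(T4)** A compact simple Lie algebra $\mathfrak h$ of rank above $8$ is $\mathfrak{so}(r)$, $\mathfrak{su}(r)$ or $\mathfrak{sp}(r)$. Its nontrivial irreducible representations, other than the defining one and its dual, have dimension at least $\frac13\dim\mathfrak h$. Indeed, Weyl's dimension formula increases in each coordinate of the highest weight. It therefore suffices to check the other fundamental weights and $2\omega_1$, together with $2\omega_\ell$ and $\omega_1+\omega_\ell$ in type $A_\ell$.

Finally, $\varphi(t)=\frac4\pi\int_0^1\arcsin\sqrt{tu}\,du$. It follows that

$$\varphi(t)\le\tfrac43\sqrt t,\qquad|\varphi(t)-\varphi(t')|\le C\sqrt{|t-t'|}.\tag{4}$$

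## C THE FLOOR OF A SINGLE BLOCK

Let $\mathbb K\in\{\mathbb R,\mathbb C,\mathbb H\}$ and $r\ge2$. The algebra $M_r(\mathbb K)$ has a defining representation on $\mathbb C^\nu$, with $\nu=r,r,2r$ respectively.

A *block* is the real algebra $\mathcal A\subseteq M_d(\mathbb C)$ obtained by letting $M_r(\mathbb K)$ act as $m$ orthogonal copies of this representation on a subspace $W$, and as zero on $W^\perp$. When $\mathbb K=\mathbb C$, some copies may be complex conjugated. Put $D=m\nu$ and $N=\dim_{\mathbb R}\mathcal A$, and define

$$t=\frac N{2dD}=\begin{cases}\nu/(dm),&\mathbb K=\mathbb C,\\ \nu/(2dm),&\mathbb K=\mathbb R,\mathbb H.\end{cases}\tag{5}$$

Let $\Pi$ project onto $W$, and let $\tau=\mathrm{Tr}/D$. Let $\mathcal P$ be the orthogonal projection of $M_d(\mathbb C)$ onto $\mathcal A$. The unitary group $K$ of $\mathcal A$ is $O(r)$, $U(r)$ or $Sp(r)$. Write $K^1$ for $SO(r)$, $SU(r)$ or $Sp(r)$.

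**Lemma C.1** *For unitary $V$ and $A=\mathcal PV$,*

$$\|A\|\le1,\qquad\max_{g\in K}\langle V,g\rangle=\|A\|_1,\qquad\max_{g\in K^1}\langle V,g\rangle\ge(1-2/r)\|A\|_1.$$

*Proof.* For $X\in\mathcal A$ we have $\langle A,X\rangle=\langle V,X\rangle\le\|X\|_1$. Taking $X$ to be $A$ times the top spectral projection of $A^\dagger A$ gives the first claim. The second is polar decomposition in $M_r(\mathbb K)$. For the third, correct the determinant of the polar factor by a phase or sign along the smallest singular direction. This costs at most $2\|A\|_1/r$. ∎

For $z>0$, define

$$Q(y)=t(1-y)^2+zty^2-zy.$$

We have $Q(0)>0$ and $Q(\frac t{t+z})=zt^2(t-1)/(t+z)^2\le0$. Also $Q'$ is increasing, so

$$Q'(y)\le Q'\!\Big(\frac t{t+z}\Big)=-z-\frac{2tz(1-t)}{t+z}\le-z\qquad\text{for }0\le y\le\frac t{t+z}.\tag{6}$$

Thus $Q$ has exactly one root $h_t(z)$ in this interval.

**Proposition C.2** *Let $U$ be Haar-random, $A=\mathcal PU$, and $h=\tau\big(AA^\dagger(z+AA^\dagger)^{-1}\big)$. Then $h$ is $(zD)^{-1/2}$-Lipschitz in $U$, and*

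$$\mathbb E\,\tau(AA^\dagger)=t,\qquad|\mathbb Eh-h_t(z)|\le\frac C{dz},\qquad\Big|\frac{\mathbb E\|A\|_1}D-\varphi(t)\Big|\le\frac C{\sqrt d}.$$

*Proof.* Each coordinate $\langle X,U\rangle$ with $\|X\|_2=1$ has mean zero and variance $1/(2d)$. This gives the first identity.

Taking inverses on $W$, put

$$R=(z+AA^\dagger)^{-1},\qquad R'=(z+A^\dagger A)^{-1},\qquad T=A^\dagger R.$$

These lie in $\mathcal A$. They satisfy $\|R\|,\|R'\|\le1/z$ and $\|T\|\le1/(2\sqrt z)$, and

$$h=\tau(AT)=1-z\tau(R)=1-z\tau(R').$$

Under a variation $\dot A$,

$$\dot h=2z\,\mathrm{Re}\,\tau(\dot AA^\dagger R^2),\qquad\dot T=zR'\dot A^\dagger R-T\dot AT.$$

The first formula gives the Lipschitz bound. The second gives $\|\dot T\|_2\le\frac5{4z}\|\dot A\|_2$.

**Step 1: removing conjugate copies.** Suppose $\mathbb K=\mathbb C$. Let $B_+$ and $B_-$ be the sums of the diagonal $r\times r$ blocks of $U$ over the ordinary and the conjugated copies. Then $A$ corresponds to the matrix $(B_++\overline{B_-})/m$.

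By Haar invariance, the law of $(B_+,B_-)$ is unchanged when $B_-$ alone is multiplied on both sides by independent Haar unitaries. Since $B_-$ and $\overline{B_-}$ have the same singular values, $(B_+,\overline{B_-})$ has the same law as $(B_+,B_-)$.

We may therefore assume that no copy is conjugated. In all three cases we then have $W=\mathbb C^\nu\otimes\mathbb C^m$, with $\mathcal A$ acting on the first factor.

**Step 2: an exact identity.** For $X\in\mathfrak u(d)$, the expectation of $\langle X,UT\rangle$ is unchanged when $U$ is replaced by $e^{sX}U$. Differentiate at $s=0$, so that $\dot A=Y_X:=\mathcal P(XU)$. Sum over an orthonormal basis of $\mathfrak u(d)$, using $\sum X^\dagger X=dI$ and $\mathrm{Re}\,\mathrm{Tr}(UT)=Dh$. The result is

$$dD\,\mathbb Eh=\mathbb E\sum_X\langle Y_X,\Lambda Y_X\rangle,\qquad\Lambda Y:=zRYR'-T^\dagger Y^\dagger T^\dagger.$$

For $Y,Y'\in\mathcal A$, the sum $\sum_X\langle Y,Y_X\rangle\langle Y',Y_X\rangle$ is the inner product of the skew-Hermitian parts of $YU^\dagger$ and $Y'U^\dagger$. It equals

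$$\tfrac12\langle Y,\,Y'-UY'^\dagger U\rangle.$$

The group $K\times K$ acts irreducibly on $\mathcal A$ over $\mathbb R$, because $K$ spans the simple algebra $\mathcal A$. Hence the trace of a real-linear map $\Xi$ on $\mathcal A$ is $\frac ND\mathbb E_g\langle g,\Xi g\rangle$, with $g$ Haar-random in $K$. Writing $B=\Pi U\Pi$, we obtain

$$\mathbb Eh=t\,\mathbb E\,\mathbb E_g\,\mathrm{Re}\,\tau\Big(z\,g^\dagger RgR'-g^\dagger T^\dagger g^\dagger T^\dagger-z\,g^\dagger BR'g^\dagger RB+g^\dagger BTgTB\Big).\tag{7}$$

**Step 3: the first three terms.** The average $\mathbb E_gg^\dagger Rg$ is Hermitian and central in $\mathcal A$, so it equals $\tau(R)\Pi$. The first term is therefore $(1-h)^2/z$. By (T1), $\mathrm{Var}\,h\le6/(zdD)$.

Next consider the map $M\mapsto\mathbb E_gg^\dagger Mg^\dagger$. It vanishes for $\mathbb K=\mathbb C$. Otherwise, by Schur orthogonality, it is $1/\nu$ times a partial transpose, up to fixed unitary factors. Thus

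$$|\mathbb E_g\tau(g^\dagger Mg^\dagger M')|\le\|M\|\|M'\|/\nu.$$

The second and third terms together have modulus at most $5/(4z\nu)$.

**Step 4: the fourth term.** Averaging $g^\dagger Mg$ gives the orthogonal projection $\mathcal P'M$ onto $I_\nu\otimes M_m(\mathbb C)$. The fourth term is $\mathrm{Re}\,\tau\big(\mathcal P'(BT)\,\mathcal P'(TB)\big)$.

Conjugating $U$ by $(I_\nu\otimes w)\oplus I$, with $w\in U(m)$, leaves $A$ unchanged. So both factors have mean $\beta\Pi$, where $\beta=\mathbb E\tau(BT)$ and $\mathrm{Re}\,\beta=\mathbb Eh$.

The number $\beta$ is real. For $\mathbb K=\mathbb C$ this holds because $\tau(BT)=\tau(AT)$. In the other cases some antiunitary commutes with $\mathcal A$. Conjugating $U$ by it preserves Haar measure and $A$, and conjugates $\tau(BT)$.

To bound the fluctuations, let $e_1,\dots,e_{2m^2}$ be a real orthonormal basis of $I_\nu\otimes M_m(\mathbb C)$. The bounds on $T$ and $\dot T$ give

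$$|\nabla\langle e_a,BT\rangle|^2\le\frac1{2z}+\frac{4\|B^\dagger e_a\|_2^2}{z^2}.$$

We have $\sum_ae_ae_a^\dagger=(2m^2/D)\Pi$ and $\mathbb E\|B\|_2^2=D^2/d$. Hence (T1) yields

$$\frac1D\,\mathbb E\|\mathcal P'(BT)-\beta\Pi\|_2^2\le Cm^2\Big(\frac1{dDz}+\frac1{d^2z^2}\Big).$$

The same bound holds for $TB$. By Cauchy–Schwarz, it also bounds the difference between the expected fourth term and $(\mathbb Eh)^2$.

**Step 5: solving the equation.** Eq. 5 gives $t/D\le t/\nu\le1/d$ and $tm^2\le1$. Multiplying Eq. 7 by $z$ and using Steps 3 and 4, we find

$$|Q(\mathbb Eh)|\le C\Big(\frac1d+\frac1{d^2z}\Big).$$

Jensen's inequality gives $0\le\mathbb Eh\le t/(t+z)$. So Eq. 6 implies $|\mathbb Eh-h_t(z)|\le C/(dz)$ for $z\ge1/d$. For smaller $z$ this is trivial, as both numbers lie in $[0,1]$.

For $\sigma\ge0$ we have $\sigma=\frac1\pi\int_0^\infty\frac{\sigma^2}{z+\sigma^2}\frac{dz}{\sqrt z}$. Also $\int_0^\infty\min\{1,\frac C{dz}\}\frac{dz}{\sqrt z}=O(d^{-1/2})$. Therefore

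$$\frac{\mathbb E\|A\|_1}D=\frac1\pi\int_0^\infty h_t(z)\frac{dz}{\sqrt z}+O(d^{-1/2}).$$

The inverse function of $h_t$ is $z(y)=\frac{t(1-y)^2}{y(1-ty)}$, which decreases from $\infty$ to $0$ on $(0,1)$. Substituting $s=ty$ and integrating by parts, the main term becomes

$$\frac2\pi\int_0^1\sqrt{z(y)}\,dy=\frac2{\pi t}\int_0^t\frac{t-s}{\sqrt{s(1-s)}}\,ds=\varphi(t).\qquad∎$$

## D REDUCTION TO BLOCKS

Decompose $\mathbb C^d$ orthogonally into irreducible components under $[\mathfrak g,\mathfrak g]$. Each component is a tensor product $\bigotimes_jV_j$ over the ideals that act on it nontrivially. The support $W_j$ is the sum of the components on which $\mathfrak g_j$ acts nontrivially.

**Definition D.1** *Standard ideal: An ideal $\mathfrak g_j$ is standard if its rank exceeds $8$ and, on every component of its support,*

*(i) $V_j$ is the defining representation or its dual, and*

*(ii) every other ideal acting nontrivially has strictly smaller dimension.*

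By (ii), standard ideals have orthogonal supports. By (i), each one determines a block $\mathcal A_j$ on $W_j$ and generates its group $K_j^1$. From now on $t_j$ denotes the parameter of this block in Eq. 5, and $p_j=D_j/D_{\mathrm{tot}}$ with $D_{\mathrm{tot}}=d$. Since $|\dim\mathfrak g_j-N_j/2|\le r_j$,

$$\Big|t_j-\frac{\dim\mathfrak g_j}{dD_j}\Big|\le\frac1d.\tag{8}$$

**Lemma D.2** *The nonstandard ideals have total dimension at most $36d$. Moreover,*

$$\Phi(\mathfrak g)=\sum_{j\ \mathrm{standard}}p_j\varphi(t_j)+O(\delta).$$

*Proof.* An ideal of rank at most $8$ has dimension at most $31$ times its rank. The ranks sum to at most $d$, so these ideals contribute at most $31d$.

Fix a component of dimension $w$. Its factors have dimension at least $2$, so a sum of their dimensions is at most the corresponding product. By (T4), the ideals of rank above $8$ that violate (i) on this component have total dimension at most $3w$.

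For (ii), let $\mathfrak g_{j_0}$ have the largest dimension among the ideals acting on the component. Since $\dim\mathfrak g_j\le(\dim V_j)^2$ for each of them,

$$\sum_{j\ne j_0}\dim\mathfrak g_j\le\sum_{j\ne j_0}\sqrt{\dim\mathfrak g_j\dim\mathfrak g_{j_0}}\le\dim V_{j_0}\sum_{j\ne j_0}\dim V_j\le w.$$

The ideal $\mathfrak g_{j_0}$ violates (ii) only in a tie, and then its dimension is also at most $w$. Summing over components gives $31d+3d+2d$.

At most $\log_2d$ ideals act on any component, so $\sum_jD_j\le d\log_2d$. By Eq. 4 and Cauchy–Schwarz, any set $J$ of ideals contributes to $\Phi$ at most

$$\frac4{3d}\sum_{j\in J}\sqrt{\frac{D_j}d\dim\mathfrak g_j}\le\frac4{3d}\Big(\log_2d\,\sum_{j\in J}\dim\mathfrak g_j\Big)^{1/2}.\tag{9}$$

For the nonstandard ideals this is $O(\delta)$. For the standard ones, use Eqs. 4 and 8 and $\sum p_j\le1$. ∎

Let $S$ and $S'$ be the connected groups generated by the standard and the nonstandard ideals. Let $Z$ be the connected center of the identity component of $G$, and let $G_f$ be a finite group given by (T2). Put

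$$\Gamma=U(1)\,G_f\,Z\,S',\qquad\text{so that}\qquad U(1)\,G=\Gamma S.$$

The elements of $S$ are $\Pi_0+\sum_js_j$. Here the $s_j\in K_j^1$ are arbitrary, and $\Pi_0$ projects onto the complement of the standard supports.

**Lemma D.3** *If $f:U(d)\to\mathbb R$ is $(L/\sqrt d)$-Lipschitz, then with probability at least $1-e^{-3d}$,*

$$\sup_{\gamma\in\Gamma}|f(\gamma^\dagger U)-\mathbb Ef|\le CL\delta.$$

*Proof.* We cover $\Gamma$ by $e^{Cd\log d}$ operator-norm balls of radius $1/d$ with unitary centers. It suffices to cover each of the three factors $G_f$, $U(1)Z$ and $S'$ at radius $1/(3d)$.

A maximal torus of $U(d)$ needs $(Cd)^d$ balls. The group $U(1)Z$ lies in such a torus. By (T3), $G_f$ lies in $e^{Cd\log d}$ translates of one.

Every element of $S'$ is conjugate in $S'$ to $\exp(2\pi i\sum_ac_aH_a)$, where the $H_a$ are the simple coroots and $|c_a|\le1/2$. There are at most $d$ of these coroots, and $\|H_a\|\le d-1$ by the representation theory of $\mathfrak{sl}_2$. Thus $S'$ is the exponential of a ball of radius $\pi d^2$ in a space of dimension at most $36d$. The exponential is a contraction in operator norm on skew-Hermitian matrices, so $(Cd^3)^{36d}$ balls suffice.

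For each center $\gamma$, the matrix $\gamma^\dagger U$ is Haar-random. By (T1), a deviation of $u$ has probability at most $2e^{-d^2u^2/(12L^2)}$. Take $u=CL\delta$ and apply a union bound. Moving within a ball changes $f$ by at most $L/d$. ∎

## E DETAILED PROOF OF THEOREM 3.2

From here on, sums over $j$ run over the standard ideals. Define

$$\Psi(V)=\frac1d\Big(\langle V,\Pi_0\rangle+\sum_j\|\mathcal P_jV\|_1\Big).$$

By Lemma C.1, $\Psi$ is a maximum of functions $\langle V,g\rangle/d$ with $g$ unitary. It is therefore $d^{-1/2}$-Lipschitz, as is $F_G$. Proposition C.2 and Lemma D.2 give $\mathbb E\Psi=\Phi+O(\delta)$. By Lemma D.3, outside an event of probability $e^{-3d}$,

$$\sup_{\gamma\in\Gamma}|\Psi(\gamma^\dagger U)-\Phi|\le C\delta.\tag{10}$$

**Upper bound.** Since $U(1)G=\Gamma S$,

$$F_G(U)=\max_{\gamma\in\Gamma,\ s\in S}\frac{\langle\gamma^\dagger U,s\rangle}d\le\sup_{\gamma\in\Gamma}\Psi(\gamma^\dagger U)\le\Phi+C\delta.$$

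**Lower bound.** Restricting the maximum to $S$ and using Lemma C.1 gives

$$F_G(U)\ge\Psi(U)-\frac1d\sum_j\frac2{r_j}\|\mathcal P_jU\|_1.$$

By Cauchy–Schwarz, $\mathbb E\|\mathcal P_jU\|_1\le D_j\sqrt{t_j}$, and Eq. 5 gives $t_j\le r_j/d$. The subtracted term thus has expectation at most $2/\sqrt d$. So $\mathbb EF_G\ge\Phi-C\delta$. Lemma D.3, applied to $F_G$ at $\gamma=I$, gives the lower bound outside a second event of probability $e^{-3d}$.

**Optimality.** The monomial group has an abelian Lie algebra, and

$$F_G(X)=\frac1d\max_\pi\sum_a|X_{a\pi(a)}|,$$

where $\pi$ ranges over permutations. Let $X$ have independent standard complex Gaussian entries. Choosing the largest unused entry in each of the first $\lceil d/2\rceil$ rows shows that $\mathbb EF_G(X)\ge c\sqrt{\log d}$.

We compare with Haar measure as in Marcus & Pisier (1981). Write $X=U\Sigma V$ with $U$, $V$ and $\Sigma$ independent and $U,V$ Haar-random. The diagonal matrix $\Sigma/\|X\|$ is an average of two unitaries. By convexity,

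$$\mathbb EF_G(X)\le\mathbb E\|X\|\cdot\mathbb EF_G(U)\le C\sqrt d\;\mathbb EF_G(U).\qquad∎$$

## F DETAILED PROOF OF THEOREM 3.3

If there is no standard ideal, take $q=\infty$. Lemma D.2 gives $\dim G\le37d$ and $\Phi=O(\delta)$, and all three claims follow.

Otherwise, conjugation by $G$ permutes the standard ideals, and $G$ permutes their orthogonal supports accordingly. By irreducibility, the supports fill $\mathbb C^d$ and the permutation action is transitive. So there are $b$ blocks with the same $\mathbb K$, $r$ and $m$, and $d=bm\nu$. By Eq. 5, every $t_j$ equals $1/q$, where

$$q=bm^2\quad(\mathbb K=\mathbb C),\qquad q=2bm^2\quad(\mathbb K=\mathbb R,\mathbb H).$$

Eq. 8 and Lemma D.2 give $|\dim G/d^2-1/q|\le38/d$ and $\Phi=\varphi(1/q)+O(\delta)$. Part (a) now follows from Theorem 3.2. If $q=1$, then $\mathbb K=\mathbb C$ and $b=m=1$, so $G\supseteq SU(d)$. This proves (b).

For (c), fix $U$. Put $V=\omega g^\dagger Ug'$, where $\omega\in U(1)$ and $g,g'\in G$ are independent and Haar-random. This action on $M_d(\mathbb C)$ is irreducible over $\mathbb R$, so

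$$\mathbb E\sum_j\|\mathcal P_jV\|_2^2=\frac{bN}{2d^2}\,\|U\|_2^2=\frac dq.$$

Choose $\omega,g,g'$ for which the sum is at least $d/q$. Since $\|\mathcal P_jV\|\le1$, we also have $\sum_j\|\mathcal P_jV\|_1\ge d/q$. Lemma C.1 supplies $s\in S$ with

$$|\mathrm{Tr}(U^\dagger gsg'^\dagger)|\ge\langle V,s\rangle\ge(1-2/r)\,d/q.$$

As $qr\ge d$, this proves (c).

Finally, $U(d/q)\wr S_q$ is irreducible and has $b=q$, $m=1$ and $\mathbb K=\mathbb C$. Write $\mathbb C^d=\mathbb C^q\otimes\mathbb C^q\otimes\mathbb C^{d/q^2}$, with the first factor labeling the blocks. Let $U$ swap the first two factors. Each of its $q^2$ blocks has trace norm $d/q^2$, so $F_G(U)=1/q$. ∎

**Proof of Eq. 3.** Let $e^{2i\theta_a}$ be the eigenvalues of $U^\top U$. Let $A_\psi$ be the entrywise real part of $e^{i\psi}U$. Then

$$A_\psi^\top A_\psi=\tfrac14\big(2I+e^{2i\psi}U^\top U+e^{-2i\psi}(U^\top U)^\dagger\big).$$

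The singular values of $A_\psi$ are therefore $|\cos(\theta_a+\psi)|$. The average of $\|A_\psi\|_1$ over $\psi$ is $2d/\pi$. Choose a phase attaining at least this value and apply Lemma C.1. ∎

## G DETAILED PROOF OF THEOREM 3.4

The upper bound follows from Eq. 10, as in Apx. E. For the lower bound, fix $0<\eta<1/2$ and put $z=\eta^5/4$.

Apply Lemma D.3 to $\Psi$, to $\frac1d\sum_{t_j\le\eta}\|\mathcal P_jV\|_1$, and to the function $h$ of each block with $t_j>\eta$. Since $p_j\ge t_j$, there are fewer than $1/\eta$ such blocks, and each such $h$ is $(z\eta d)^{-1/2}$-Lipschitz.

For large $d$, with probability at least $1-e^{-d}$, Eq. 10 holds and every $V=\gamma^\dagger U$ with $\gamma\in\Gamma$ satisfies

$$\frac1d\sum_{t_j\le\eta}\|\mathcal P_jV\|_1\le\sqrt\eta+C\delta,\qquad|h-h_{t_j}(z)|=o(1)\quad(t_j>\eta).\tag{11}$$

Here $o(1)$ depends only on $\eta$ and $d$.

**Optimality conditions.** Let $g$ be a local minimum. Choose a phase $\omega$ with $\mathrm{Tr}(U^\dagger\omega g)\ge0$. Write $\omega g=\gamma s$ with $\gamma\in\Gamma$ and $s\in S$, and put $V=\gamma^\dagger U$ and $A_j=\mathcal P_jV$.

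A real part is at most the modulus, and here the two agree at $s$. So $s$ is a local maximum of $\langle V,\cdot\rangle$ on $S$. We must bound the deficits

$$\Delta_j=\frac{\|A_j\|_1-\langle A_j,s_j\rangle}d,\qquad\text{since}\qquad\frac{|\mathrm{Tr}(U^\dagger g)|}d=\Psi(V)-\sum_j\Delta_j.$$

View $M=A_j^\dagger s_j$ as an element of $M_{r_j}(\mathbb K)$. The function $\mathrm{Re}\,\mathrm{Tr}(Me^X)$ has a local maximum at $X=0$ on $\mathfrak g_j$. The first-order condition says that $M=H+i\lambda_jI$, with $H$ Hermitian and $\lambda_j$ real. Here $\lambda_j=0$ unless $\mathbb K=\mathbb C$.

Let $\mu_a$ be the eigenvalues of $H$. The second-order condition, applied to a rotation in the plane of two eigenvectors, gives $\mu_a+\mu_b\ge0$ for $a\ne b$. Hence $\mathrm{Tr}H\ge0$, and at most one eigenvalue is negative. The singular values of $A_j$ are $\sqrt{\mu_a^2+\lambda_j^2}\le1$. It follows that

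$$\Delta_j\le\frac{\|A_j\|_1}d,\qquad\Delta_j\le p_j\Big(|\lambda_j|+\frac2{r_j}\Big),\qquad|\lambda_j|\le\sigma_{\min}(A_j),\tag{12}$$

where $\sigma_{\min}$ is taken on $W_j$. For every block with $t_j>\eta$, Eq. 5 gives $r_j>\eta d$.

**Blocks with $t_j\le\eta$.** By Eqs. 11 and 12, their total deficit is at most $\sqrt\eta+C\delta$.

**Blocks with $\eta<t_j\le1-\eta$.** Put $y=h_{t_j}(z)$. The equation $Q(y)=0$ gives

$$(1-y)^2\ge zy(1-t_jy)\ge zy\eta.$$

Treating $y\ge1/2$ and $y<1/2$ separately, we get $1-y\ge\sqrt{z\eta/2}$. For large $d$, Eq. 11 then gives $1-h\ge\sqrt{z\eta}/2$.

On the other hand, $1-h\le z/\sigma_{\min}^2$. Therefore $\sigma_{\min}^2\le2\sqrt{z/\eta}=\eta^2$, and so $|\lambda_j|\le\eta$.

**A block with $t_j>1-\eta$.** There is at most one. By Eq. 5 it has $\mathbb K=\mathbb C$, $m=1$ and $r_j>(1-\eta)d$. Its contribution to $\mathrm{Tr}(V^\dagger s)$ has imaginary part $\pm r_j\lambda_j$. The whole trace is real, and the remaining part has modulus at most $d-r_j<\eta d$. Hence $p_j|\lambda_j|\le\eta$.

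Adding the three cases and using Eq. 10,

$$\frac{|\mathrm{Tr}(U^\dagger g)|}d\ge\Phi-\sqrt\eta-2\eta-\frac2{\eta d}-C\delta.$$

Choose $\eta$ small in terms of $\varepsilon$, and then $d_0$ large. Neither choice depends on $G$. ∎
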